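# On the Generalization Cost of Adversarial Transformation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for rotations and other non-additive attacks pay for the entropy of the noise set. One might expect this cost to vanish when the attack is a group of isometries and the model is linear, because the hypothesis class is then invariant under the attack. We show that it does not. We study the fat-shattering dimension of unit-norm linear models when the adversary shifts a signal defined on a group $G$. The margin $\gamma$ is below an absolute constant and the signal has sufficiently many channels. For every nontrivial finite abelian group the dimension is $\Theta(\gamma^{-2}\log|G|)$. For every finite group the same holds up to a factor $\log\log|G|$. For every $D$-dimensional Lie group, with normalized noise radius $\beta\le1$ and $L$-Lipschitz orbits, it is $\Theta(\gamma^{-2}D\log(\beta L))$ once $\beta L$ exceeds a fixed polynomial in $D$. For single-channel inputs with $d$ pixels we obtain $\Theta(\gamma^{-2}\log d)$ under rotations and under cyclic shifts, provided that the margin and the angle range are at least a fixed inverse power of $d$. These results limit uniform generalization bounds and worst-case empirical risk minimizers, rather than all robust learners. For classification by one convolutional filter with global max-pooling, they limit every learner.

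## 1. Introduction

A small rotation or translation can change the prediction of an image classifier (Engstrom et al., 2019). Such attacks move the input far in every $\ell_p$ norm, so the theory of additive noise says little about them. Mustafa, Lei and Kloft (2022) gave generalization bounds that do apply. They replace the noise set by a net of $M$ points, which multiplies the sample complexity by about $\log M$. For a $D$-parameter attack of radius $\beta$ and Lipschitz constant $L$, this factor is $D\log(\beta L)$. They ask whether the interplay between the noise set and the function class can reduce it.

Transformation groups acting on linear models are the natural place to look for such a reduction. The attack preserves both the input norm and the hypothesis class. In some cases there is indeed no cost. If the adversary may permute the coordinates of a vector, then $\max_g\langle w,gx\rangle$ is the inner product of the two sorted vectors, and the standard bound applies unchanged.

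The usual lower-bound constructions do not address this setting. They design a separate perturbation set for each input, or design the hypothesis class around the attack. With a prescribed group and a linear model, neither is available.

We show that no finite group and no Lie group is substantially cheaper than its entropy. Below, the *capacity* is the fat-shattering dimension of the adversarial score at a margin $\gamma$ smaller than an absolute constant. Our contributions are the following.

- For shifts of signals with sufficiently many channels on a finite abelian group $G$, the capacity is $\Theta(\gamma^{-2}\log(2|G|))$. For an arbitrary finite group, the lower bound loses at most a factor of order $\log\log|G|$.
- For shifts on any Lie group, again with sufficiently many channels, it is $\Theta(\gamma^{-2}D\log(\beta L))$ when $\beta\le 1$ and $\beta L\ge(2D)^C$. Both the dimension and the logarithm of the Lipschitz constant are necessary.
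- For rotations of continuous images by *any* set of $M$ angles, it is $\Theta(\gamma^{-2}\log(2M))$. For rotations and cyclic shifts of inputs with $d$ pixels, it is $\Theta(\gamma^{-2}\log d)$, unless the margin or the angle range is below a fixed inverse power of $d$.
- For permutations of $k$ tokens with sufficiently many channels, it is $k^{1\pm o(1)}\gamma^{-2}$ at margins below an explicit $k^{-o(1)}$.
- Whenever our bounds match, the uniform slow-rate and fast-rate bounds of Mustafa et al. for linear models are optimal up to logarithms of the sample size.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main results, Section 5 treats concrete attacks, and Section 6 derives the consequences for generalization. Section 7 concludes. All proofs are in the appendices.

## 2. Related Work

**Upper bounds.** For additive attacks, Rademacher bounds were given by Yin et al. (2019) and Awasthi et al. (2020). Attias et al. (2022) treated finite perturbation sets, and Mustafa et al. (2022) treated Lipschitz families of attacks. Xiao et al. (2024) avoid the entropy of the noise set by constraining entrywise $\ell_1$ norms. We use the Euclidean norm, which isometries preserve.

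**Lower bounds and other learners.** Montasser et al. (2019) designed classes of VC dimension one that no proper learner can learn robustly. Feldman (2016) proved lower bounds for maxima of linear functions, which can be read as attacks with a freely chosen perturbation set for each input. Improper learners based on bagging avoid any dependence on the attack for VC classes (Montasser, 2026; Hanneke & Shaeiri, 2026). Those results do not bound the generalization gap uniformly over the class, which is the quantity studied here.

**Invariance and pooling.** Invariance can improve generalization bounds (Sokolić et al., 2017). The function $\max_g\langle w,gx\rangle$ is the *max filter* of Cahill et al. (2022). The closest lower bound that we know is due to Vardi et al. (2022). They show that max-pooling can cost a logarithm of the number of patches, for a specially chosen patch structure and under a spectral-norm constraint. We know of no earlier lower bound that applies to an arbitrary prescribed group.

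**Techniques.** Our main gadget combines polynomial secret sharing (Shamir, 1979), its packed form (Franklin & Yung, 1992), and its extension to abelian groups through cyclotomic integers (Desmedt & Frankel, 1994). It resembles conditional disclosure of secrets (Gertner et al., 2000). Reading a maximum of inner products as a proof system is an idea of Abboud et al. (2017), and quotients by codes appear in Khot & Naor (2006). Our passage to continuous groups is a transference argument in the style of de Leeuw (1965). The permutation result uses the link between locally decodable codes and uniform convergence (Briët et al., 2017), with a parity gadget like that of Verbin & Yu (2011).

## 3. Problem Setup

Inputs lie in a subset $\mathcal X$ of the unit ball of a real Hilbert space $H$. Unless stated otherwise, $\mathcal X$ is the whole ball. Labels are $\pm1$. An attack is a map $A:\mathcal X\times\mathcal B\to H$, where $\mathcal B$ is the noise set. Models have the form $x\mapsto\langle w,x\rangle-r$, with $\|w\|\le1$ and a fixed offset $r$.

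A *$\gamma$-margin loss* is a nonincreasing function $\ell$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\gamma,\infty)$. The ramp loss and the smooth margin loss are examples. The adversarial risk is
$$R_{\rm adv}(w)=\mathbb E\sup_{\delta\in\mathcal B}\ell\big(y(\langle w,A(x,\delta)\rangle-r)\big),$$
and $\hat R_{\rm adv}(w)$ is its average over $n$ i.i.d. examples. Both are governed by the *adversarial score*
$$F_w(x)=\sup_{\delta\in\mathcal B}\langle w,A(x,\delta)\rangle .$$

A signal with $J$ channels on a group $G$ is an element of $L^2(G;\mathbb R^J)$, taken with left Haar measure (counting measure if $G$ is finite). The group acts isometrically by *shifts*, $(gx)(u)=x(g^{-1}u)$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(\theta)=\exp(2\pi\mathrm i\theta)$.

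## 4. Main Results

**Definition 4.1** (Capacity). Points $x_1,\dots,x_N\in\mathcal X$ are *$\gamma$-shattered* if there are thresholds $r_i$ and, for every $\sigma\in\{\pm1\}^N$, a vector $w_\sigma$ with $\|w_\sigma\|\le1$ such that
$$\sigma_i\big(F_{w_\sigma}(x_i)-r_i\big)\ge\gamma\qquad\text{for all }i.$$
The supremum of such $N$ is denoted by $\operatorname{fat}_\gamma$.

Without an attack, $\operatorname{fat}_\gamma\le\gamma^{-2}$. All our lower bounds use a common threshold $r_i=r$. The following upper bound is a standard consequence of the dual Sudakov inequality.

**Lemma 4.2.** *Let $Z$ be the standard Gaussian process on $H$, and let $\mathsf W=\sup_{x\in\mathcal X}\mathbb E\sup_\delta|\langle Z,A(x,\delta)\rangle|$. Then $\operatorname{fat}_\gamma\le C\mathsf W^2/\gamma^2$. If $\|A(x,\delta)\|\le3$ for all $x,\delta$, then:*

1. *$\mathsf W^2\le C\log(2M)$ when $|\mathcal B|=M$;*
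2. *$\mathsf W^2\le CD\log(2+\beta L)$ when $\mathcal B$ is a ball of radius $\beta$ in $\mathbb R^D$ and each $A(x,\cdot)$ is $L$-Lipschitz.*

A matching lower bound faces an obstacle. Suppose that the adversary's best response factors as $g=g_\sigma g_i$. Then $F_{w_\sigma}(x_i)=\langle g_\sigma^{-1}w_\sigma,g_ix_i\rangle$ is an ordinary inner product, and at most $\gamma^{-2}$ points are shattered. The response must therefore depend jointly on the model and the input. We make it a certificate of the statement "$\sigma_i=1$", which the inner product then checks.

**Definition 4.3** (Test). A *test* for $N$ points on a finite abelian group or a torus $G$ is a function
$$\Phi(\sigma,i,g)=\operatorname{Re}\sum_\omega\lambda_\omega\,a_\omega(\sigma)\,b_\omega(i)\,\chi_\omega(g),\qquad \sigma\in\{\pm1\}^N,\ i\in[N],\ g\in G.$$
Here the sum is finite, $\lambda_\omega\ge0$, $|a_\omega|,|b_\omega|\le1$, and each $\chi_\omega$ is a character. The *mass* of the test is $\sum_\omega\lambda_\omega$. It has *gap* $\gamma$ if $\sigma_i\max_g\Phi(\sigma,i,g)\ge\gamma$ for all $\sigma$ and $i$.

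A test of mass at most one is the score of a linear model under a representation of $G$. Any fixed system of linear equations can be checked with mass one. The difficulty is that the equations to be checked depend on $i$, and checking each of $T$ alternatives separately costs mass $T$. The next lemma reduces this to a constant. The adversary supplies a mask $\mu$ that is no larger than the data $u$.

**Lemma 4.4** (Selection). *For every $T\ge2$ there is a positive integer $\kappa\le C\log^2T$ with the following property. For any finite abelian groups $A_1,\dots,A_T$ and $U=\prod_tA_t^\kappa$, there is a function $\Theta:[T]\times U\times U\to[0,1]$ such that:*

1. *if $u_t=0$, then $\Theta(t,u,\mu)=1$ for some $\mu$;*
2. *if $u_t\ne0$, then $\Theta(t,u,\mu)\le1/2$ for every $\mu$;*
3. *$\Theta(t,u,\mu)=\sum_\omega\lambda_\omega b_\omega(t)\chi_\omega(u,\mu)$, where the $\chi_\omega$ are characters, $b_\omega(t)\in\{0,1\}$, $\lambda_\omega\ge0$ and $\sum_\omega\lambda_\omega=16$.*

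Two applications of this lemma lead to our first main result. For a finite group $G$, let $\mathsf a(G)$ be the largest order of an abelian quotient of a subgroup of $G$.

**Theorem 4.5** (Finite groups). *Let $G$ be a finite group, $0<\gamma\le c$ and $J\ge C\gamma^{-2}\log(2|G|)$. For the attack $A(x,g)=gx$ on $L^2(G;\mathbb R^J)$ with $\mathcal B=G$,*
$$c\,\frac{\log(2\mathsf a(G))}{\gamma^2}\le\operatorname{fat}_\gamma\le C\,\frac{\log(2|G|)}{\gamma^2}.$$
*In particular, $\operatorname{fat}_\gamma\asymp\gamma^{-2}\log(2|G|)$ for every abelian $G$. For every $G$ with $|G|\ge16$,*
$$\operatorname{fat}_\gamma\ge\frac{c\log|G|}{\gamma^2\log\log|G|}.$$

Now let $G$ be a Lie group with Lie algebra $\mathfrak g$. Call a Euclidean norm on $\mathfrak g$ *normalized* if $\|[u,v]\|\le\|u\|\|v\|$ and $\exp$ is injective on the open unit ball. Every Euclidean norm becomes normalized after rescaling.

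**Theorem 4.6** (Lie groups). *Let $G$ be a Lie group of dimension $D\ge1$ with a normalized norm. Let $0<\gamma\le c$, $0<\beta\le1$ and $\beta L\ge(2D)^C$. Consider the attack $A(x,\delta)=e^\delta x$ on $L^2(G;\mathbb R^J)$ with $\mathcal B=\{\delta\in\mathfrak g:\|\delta\|\le\beta\}$. Let $\mathcal X$ consist of the signals in the unit ball for which $A(x,\cdot)$ is $L$-Lipschitz. For all sufficiently large $J$,*
$$\operatorname{fat}_\gamma\asymp\frac{D\log(\beta L)}{\gamma^2}.$$

**Remark 4.7.** The constants do not depend on the group. For $SO(k)$ the cost is governed by the dimension $k(k-1)/2$, although its maximal tori have dimension only $\lfloor k/2\rfloor$. Letting $L\to\infty$ shows that the Lipschitz assumption of Mustafa et al. cannot simply be dropped for any Lie group of positive dimension.

**Remark 4.8.** The lower bounds pass to every class that contains the unit-norm linear functions. This includes norm-bounded ReLU networks with at least two units per hidden layer, up to constants in the norm bounds. They do not hold for every *action* of a group, as the sorting example shows.

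## 5. Applications

We next treat three standard actions. The first two use a single channel.

### 5.1. Image Rotations

A pixel image has $d=s^2$ values, placed at the centers of an $s\times s$ grid of cells in $[-1,1]^2$. Its rotation by $\delta$ is obtained by rotating the zero-padded bilinear interpolant about the origin and sampling it on the grid.

**Theorem 5.1.** *Let $0<\gamma\le c$.*

1. *For continuous images in $L^2(\mathbb R^2)$ and any set of $M$ distinct rotations about the origin, $\operatorname{fat}_\gamma\asymp\gamma^{-2}\log(2M)$.*
2. *For pixel images and angles $|\delta|\le\beta\le\pi$, if $d\ge C$ and $\gamma,\beta\ge d^{-1/25}$, then $\operatorname{fat}_\gamma\asymp\gamma^{-2}\log d$.*

**Remark 5.2.** In the spatial-transformation bounds of Mustafa et al., the resolution enters only through a logarithm. Part 2 shows that this dependence is real, even for a one-parameter attack with a small angle. Part 1 shows that no choice of $M$ angles is cheaper than another, up to constants.

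### 5.2. Translations and Max-Pooling

**Theorem 5.3.** *For the attack by all cyclic shifts on $\mathbb R^d$, if $d\ge C$ and $d^{-1/3}\le\gamma\le c$, then $\operatorname{fat}_\gamma\asymp\gamma^{-2}\log d$.*

**Remark 5.4.** Here $F_w$ is also a predictor in its own right: one full-length circular convolution followed by global max-pooling. With average pooling the predictor is linear and has capacity at most $\gamma^{-2}$.

### 5.3. Token Permutations

**Theorem 5.5.** *Let $k\ge C$ and $\Delta_k=\exp(C\sqrt{\log k\log\log k})$. Let the adversary permute the rows of $x\in\mathbb R^{k\times J}$, with the Frobenius norm. If $0<\gamma\le1/\Delta_k$ and $J\ge2k/\gamma^2$, then*
$$\frac{k}{\Delta_k\gamma^2}\le\operatorname{fat}_\gamma\le\frac{Ck\log k}{\gamma^2}.$$

**Remark 5.6.** With one channel this attack is free, by sorting. With many channels it multiplies the capacity by nearly the number of tokens.

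## 6. Consequences for Slow and Fast Rates

The following statement applies classical arguments (Ehrenfeucht et al., 1989) to our shattered sets.

**Theorem 6.1.** *Suppose that $N\ge2$ points are $\gamma$-shattered with common threshold $r$, and let $n\ge N$. For models with offset $r$ and any $\gamma$-margin loss, the following hold.*

1. *For some distribution, $\mathbb E\sup_w\big(R_{\rm adv}(w)-\hat R_{\rm adv}(w)\big)\ge c\sqrt{N/n}$.*
2. *For some distribution with $\min_wR_{\rm adv}(w)=0$, there is an empirical minimizer $\hat w$ with $\hat R_{\rm adv}(\hat w)=0$ and $\mathbb ER_{\rm adv}(\hat w)\ge cN/n$.*
3. *For every learner, there is a distribution on which some classifier $\operatorname{sign}(F_w-r)$ has margin $\gamma$ and the learner has expected classification error at least $cN/n$.*

**Remark 6.2.** Let $h$ be $\log(2|G|)$ for an abelian group, or the corresponding factor $D\log(\beta L)$, $\log(2M)$ or $\log d$ in Theorems 4.6, 5.1 and 5.3. Under the assumptions of those theorems, and for $n\ge h/\gamma^2$, parts 1 and 2 give lower bounds of order
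$$\sqrt{\frac{h}{\gamma^2n}}\qquad\text{and}\qquad\frac{h}{\gamma^2n}.$$
Theorems 4.8 and 6.8 of Mustafa et al., combined with the covering bound of Zhang (2002), give the same rates up to logarithms of $n$, for the ramp loss and the smooth margin loss respectively.

**Remark 6.3.** Parts 1 and 2 do not say that every robust learner needs this many examples. Part 3 does apply to all algorithms. Under the assumptions of Theorem 5.3, learning one max-pooled filter to a small expected error $\epsilon$ takes $\Omega(\log d/(\gamma^2\epsilon))$ examples.

## 7. Conclusion

Group structure alone does not remove the entropy of the noise set from uniform generalization bounds. For shift actions with enough channels, we determined its cost up to absolute constants for all finite abelian groups, and for all Lie groups when $\beta L\ge(2D)^C$. Three questions remain open. One is whether the factor $\log\log|G|$ can be removed for general finite groups. Another is what happens when $\beta L$ is smaller than a polynomial in $D$. The last is to classify the particular actions, such as sorting, under which robustness is free.

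## A. Proofs for Section 4

### A.1. The Upper Bound

*Proof of Lemma 4.2.* We use the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3). For a seminorm $\|\cdot\|_*$ on a Euclidean space, it says that the unit Euclidean ball is covered by at most $\exp\big(C(\mathbb E\|Z\|_*/\eta)^2\big)$ balls of $\|\cdot\|_*$-radius $\eta$.

Suppose that $N$ points are $\gamma$-shattered. For each $(\sigma,i)$, keep one $\delta$ that attains the supremum within $\gamma/2$. The points remain $\gamma/2$-shattered under this finite noise set. After projecting the $w_\sigma$ onto the span of the perturbed inputs, we may assume finite dimension. Put
$$\|w\|_*=\frac1N\sum_i\max_\delta|\langle w,A(x_i,\delta)\rangle|,$$
so that $\mathbb E\|Z\|_*\le\mathsf W$. A greedy choice gives at least $e^{N/8}$ sign patterns that pairwise differ in at least $N/4$ places. Their weight vectors are $\gamma/4$-separated in $\|\cdot\|_*$. Taking $\eta=\gamma/10$ gives $N\le C\mathsf W^2/\gamma^2$.

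Part 1 is the Gaussian maximal inequality. Part 2 follows from Dudley's entropy integral, since each set $A(x,\mathcal B)$ has an $\eta$-net of size $(1+2\beta L/\eta)^D$. □

### A.2. The Selection Lemma

*Proof of Lemma 4.4.* Choose a prime $p\in[30\log T,60\log T]$. Put $s=\lfloor p/4\rfloor$ and $\kappa=s(p-1)$.

*Labels.* By Hoeffding's inequality, two uniformly random words in $[16]^p$ agree in more than $p/4$ positions with probability at most $e^{-9p/128}<T^{-2}$. Hence there are words $\eta(1),\dots,\eta(T)\in[16]^p$ of which any two agree in at most $s$ positions.

*Polynomials.* Let $\zeta=\mathbf e(1/p)$ and $\mathcal O=\mathbb Z[\zeta]$, a free $\mathbb Z$-module of rank $p-1$. For $j\in[p]$, put $\alpha_j=(1-\zeta^j)/(1-\zeta)\in\mathcal O$. For $j\ne j'$,
$$\alpha_j-\alpha_{j'}=\zeta^{j'}\,\frac{1-\zeta^{j-j'}}{1-\zeta}$$
is a unit of $\mathcal O$, because $\zeta$ is a power of $\zeta^{j-j'}$. Every square Vandermonde matrix on distinct $\alpha_j$ is therefore invertible over $\mathcal O$. Thus, for polynomials with coefficients in any $\mathcal O$-module, values at any $k$ of these points determine exactly one polynomial of degree less than $k$.

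Identify $A_t^\kappa$ with the polynomials of degree less than $s$ with coefficients in $\mathcal O\otimes A_t\cong A_t^{p-1}$. Define
$$P_t(X)=\mu_t(X)+X^su_t(X).$$
For $j\in[p]$ and $b\in[16]$, the set
$$U_{j,b}=\big\{(u,\mu):P_{t'}(\alpha_j)=0\text{ for all }t'\text{ with }\eta(t')_j=b\big\}$$
is a subgroup of $U\times U$. Put
$$\Theta(t,u,\mu)=\frac1p\sum_{j=1}^p\sum_{b=1}^{16}\mathbf 1\{\eta(t)_j=b\}\;\mathbf 1\{(u,\mu)\in U_{j,b}\}.$$
The indicator of a subgroup is the average of the characters that are trivial on it. This proves part 3.

If $u_t=0$, take $\mu_t=0$. For each $t'\ne t$, choose $\mu_{t'}$ by interpolation so that $P_{t'}(\alpha_j)=0$ at the at most $s$ positions where $\eta(t')$ and $\eta(t)$ agree. Then $\Theta=1$, which proves part 1.

If $u_t\ne0$, then $P_t$ is nonzero and has degree less than $2s$. It vanishes at fewer than $2s\le p/2$ of the $\alpha_j$. Only those positions can contribute to $\Theta$, which proves part 2. □

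### A.3. Tests on Abelian Groups

We first treat groups of small exponent, then tori, and then all finite abelian groups.

**Lemma A.1.** *Let $G$ be a finite abelian group with $h=\log|G|\ge C$ and exponent at most $\exp(h^{1/4})$. There is a test on $G$ of mass at most $1$ and gap $1/280$ for $N\in[h/12,2h]$ points.*

*Proof.* Write $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_\nu}$ with $q_{j+1}\mid q_j$ and $q_\nu\ge2$. Take $\kappa$ from Lemma 4.4 with $T=\lceil2h\rceil\ge\nu$. When applying that lemma, we pad unused indices with trivial groups. Put
$$\Lambda=\lceil\log_2q_1\rceil,\qquad T_2=\kappa\Lambda^2,\qquad \nu_0=\kappa+1+\kappa T_2 .$$
For large $h$ we have $T_2\le T$ and $(\nu_0+\kappa)\log q_1=O(h^{3/4}\log^4h)\le h/2$. In particular $\nu>\nu_0+\kappa$.

*Coordinates of the attack.* Reserve the first $\nu_0$ factors and put $q=q_{\nu_0}$. Cut the remaining factors into consecutive batches of $\kappa$. Let $n_t$ be the smallest modulus in the $t$-th complete batch. Then $n_t\mid q$. Every modulus in the next batch is at most $n_t$, so
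$$h\ge\kappa\sum_t\log n_t\ge h-(\nu_0+\kappa)\log q_1\ge h/2. \tag{1}$$
Reducing coordinates maps $G$ onto the group of tuples $g=(y,z,\mu',\mu)$ with
$$y\in\mathbb Z_q^\kappa,\qquad z\in\mathbb Z_q,\qquad \mu'\in(\mathbb Z_q^\kappa)^{T_2},\qquad \mu\in\prod_t\mathbb Z_{n_t}^\kappa .$$
It suffices to construct the test on this quotient.

*Encoding the signs.* Let $s_t=\max(1,\lfloor\log_{16}n_t\rfloor)$. The points are the triples $i=(t,k,l)$ with $k\in[\kappa]$ and $0\le l<s_t$. Since $\frac12\log_{16}n_t\le s_t\le\log_2 n_t$, inequality (1) gives $h/12\le N\le2h$. For every $\sigma$ there are vectors $a_t(\sigma)\in\mathbb Z_{n_t}^\kappa$ such that
$$\sigma_{(t,k,l)}\cos\big(2\pi\,16^l\,a_{t,k}(\sigma)/n_t\big)\ge\tfrac12 . \tag{2}$$
If $n_t<16$, take $a_{t,k}$ equal to $0$ or $\lfloor n_t/2\rfloor$. Otherwise, let $a_{t,k}/n_t$ be a nearest multiple of $1/n_t$ to $\frac12\sum16^{-l}$, where the sum runs over those $l$ with $\sigma_{(t,k,l)}=-1$. Modulo $1$, the number $16^la_{t,k}/n_t$ is then within $\frac1{30}+\frac1{32}<\frac16$ of $0$ or $\frac12$, as required.

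*The test.* For $i=(t,k,l)$, define the homomorphism $\psi_i(y)=16^l(q/n_t)y_k\in\mathbb Z_q$. The $n_t$ form a divisibility chain and so take at most $\Lambda$ values. Hence there are at most $T_2$ distinct maps $\psi_i$. List them, with repetition if needed, as $\psi^{(1)},\dots,\psi^{(T_2)}$, and write $\psi_i=\psi^{(\tau(i))}$. Put
$$u_t=(y\bmod n_t)-a_t(\sigma),\qquad u'_\tau=\big(z-\psi^{(\tau)}(y),0,\dots,0\big)\in\mathbb Z_q^\kappa .$$
Let $\Theta$ and $\Theta'$ be the corresponding functions from Lemma 4.4, and define
$$\Phi(\sigma,i,g)=\Theta(t,u,\mu)+\Theta'(\tau(i),u',\mu')-2+\tfrac14\cos(2\pi z/q).$$
A character of $(u,\mu)$ is a character of $g$ times a unimodular function of $\sigma$. A character of $(u',\mu')$ is a character of $g$. So $\Phi$ is a test of mass $16+16+2+\frac14<35$.

If $u_t=0$ and $u'_{\tau(i)}=0$, then $z/q\equiv16^la_{t,k}(\sigma)/n_t\pmod 1$. For $\sigma_i=1$, choose $y$ and $z$ so that both equations hold, and choose the masks so that $\Theta=\Theta'=1$. Then $\Phi\ge\frac18$ by (2). For $\sigma_i=-1$, if both equations hold then $\Phi\le-\frac18$ by (2). If either fails, then $\Phi\le-\frac12+\frac14$. Dividing $\Phi$ by $35$ finishes the proof. □

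**Lemma A.2.** *Let $h=\sum_{j=1}^D\log B_j\ge C$, where every $B_j\ge h^8$. There is a test on $\mathbb T^D$ of mass at most $1$ and gap $1/300$ for $N\in[ch,2h]$ points. All its characters $\mathbf e(\langle\xi,\theta\rangle)$ satisfy $|\xi_j|\le\sqrt{B_j}$.*

*Proof.* Put $q=\lceil h\rceil$, $R=\lceil h^3\rceil$, $m_j=\lfloor\log B_j/(2\log R)\rfloor\ge1$ and $m=\sum_jm_j$. For large $h$ we have $h/13\le m\log q\le h$. Lemma A.1 gives a test on $\mathbb Z_q^m$, which we view as a grid in $\mathbb T^m$.

Extend the test to $\mathbb T^m$ by multilinear interpolation. This leaves its maxima unchanged, and the extension is $2qm$-Lipschitz in the maximum norm. In one variable, the interpolant of the character $v\mapsto\mathbf e(kv/q)$ has Fourier series
$$\sum_{\xi\equiv k\ (\mathrm{mod}\ q)}\Big(\frac{\sin(\pi\xi/q)}{\pi\xi/q}\Big)^2\mathbf e(\xi\theta).$$
The coefficients are nonnegative, and they sum to $1$ by evaluation at $\theta=0$. Those with $|\xi|\ge R$ sum to at most $q/R$. Delete all terms having a frequency of modulus at least $R$ in some coordinate. What remains is a test of mass at most $1$, uniformly within $mq/R$ of the extension.

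Compose this test with the homomorphism
$$\mathbb T^D\to\mathbb T^m,\qquad\theta\mapsto(R^l\theta_j)_{j\in[D],\ 0\le l<m_j}.$$
The image is $1/R$-dense in the maximum norm, because the $(l+1)$-th base-$R$ digit of $\theta_j$ determines $R^l\theta_j$ to within $1/R$. The gap is therefore at least $1/280-3mq/R\ge1/300$. Each resulting frequency in coordinate $j$ has modulus less than $R^{m_j}\le\sqrt{B_j}$. □

**Lemma A.3.** *Every finite abelian group $G$ has a test of mass at most $1$ and gap $1/400$, for at least $c\log(2|G|)$ points, with at most $C\log(2|G|)$ terms. For $D=1$, the test of Lemma A.2 may be taken to have at most $Ch$ terms, with gap $1/400$.*

*Proof.* Let $h=\log|G|$. If $h$ is bounded by an absolute constant, take $N=1$ and $\Phi=\sigma_1$. Otherwise split the invariant factors $q_j$ into those below $h^8$ and the rest. One of the two parts is a quotient of order at least $e^{h/2}$.

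If it is the first part, apply Lemma A.1. If it is the second, apply Lemma A.2 with $B_j=q_j$, and restrict the test to $\prod_j(\frac1{q_j}\mathbb Z/\mathbb Z)$. Rounding a maximizer to this grid loses at most $\pi\sum_jq_j^{-1/2}\le\pi h^{-3}$. In both cases we get gap $1/320$ for $N\in[ch,2h]$ points.

To reduce the number of terms, pad the mass to $1$ with a zero term. Average $J_0$ terms drawn independently with probabilities $\lambda_\omega$. By Hoeffding's inequality and a union bound over the $2^NN|G|$ triples $(\sigma,i,g)$, some choice with $J_0\le Ch$ is uniformly within $1/1600$ of the test.

On the circle, both the test and its sampled version are $2\pi\sqrt{B_1}$-Lipschitz. The same argument on a grid of $C\sqrt{B_1}$ points therefore applies. □

### A.4. From Tests to Signals

We use two elementary operations.

*Realization.* Given a test with $J_0$ terms and mass at most $1$, regard $\mathbb C^{J_0}$ as a real Hilbert space and put
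$$\rho(g)=\operatorname{diag}(\chi_\omega(g)),\qquad w_\sigma=\big(\sqrt{\lambda_\omega}\,\overline{a_\omega(\sigma)}\big)_\omega,\qquad x_i=\big(\sqrt{\lambda_\omega}\,b_\omega(i)\big)_\omega .$$
Then $\rho$ is an orthogonal representation, the vectors lie in the unit ball, and $\langle w_\sigma,\rho(g)x_i\rangle=\Phi(\sigma,i,g)$. Realizing $(1+\Phi)/2$ instead gives nonnegative scores, threshold $1/2$ and half the margin.

*Copying.* Suppose that a representation shatters $N$ points at margin $\gamma_0$ and threshold $r$. In the direct sum of $V$ copies, place each $x_i$ in each single copy. Use the weights $V^{-1/2}(w_{\sigma^1},\dots,w_{\sigma^V})$. This shatters $VN$ points at margin $\gamma_0/\sqrt V$ and threshold $r/\sqrt V$. For $\gamma\le\gamma_0$ we take $V=\lfloor\gamma_0^2/\gamma^2\rfloor$.

*Proof of Theorem 4.5.* The upper bound is Lemma 4.2. Let $G_0\le G$ have an abelian quotient of order $\mathsf a(G)$. Take the test of Lemma A.3 on this quotient, realize $(1+\Phi)/2$, and pull $\rho$ back to $G_0$. For a vector $x$, define the signal
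$$\tilde x(u)=|G_0|^{-1/2}\rho(u^{-1})x\quad(u\in G_0),\qquad \tilde x(u)=0\quad(u\notin G_0).$$
This map preserves norms. Moreover, $\langle\tilde w,g\tilde x\rangle$ equals $\langle w,\rho(g)x\rangle$ for $g\in G_0$ and equals $0$ otherwise. The scores are nonnegative, so their maxima are unchanged. We have shattered $c\log(2\mathsf a(G))$ points at margin $1/800$ with $C\log(2|G|)$ channels. Copying gives the lower bound.

For the last claim we use the theorem of Sabatini (2022): every sufficiently large finite group $G$ has a nilpotent subgroup $P$ of class at most two with $|P|\ge|G|^{c/\log\log|G|}$. Both $[P,P]$ and $P/[P,P]$ are abelian, so $\mathsf a(G)\ge\sqrt{|P|}$. Groups of bounded order are absorbed into the constant. □

### A.5. Lie Groups

*Proof of Theorem 4.6.* The upper bound is Lemma 4.2. For the lower bound, put
$$B=(\beta L)^{1/8},\qquad\epsilon=B^{-3},\qquad s=\beta B^{-6}.$$
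If the constant in the hypothesis is large enough, then $B\ge10^4D$ and Lemma A.2 applies with all $B_j=B$.

Realize $(1+\Phi)/2$ for that test. The representation of $\mathbb T^D$ has Lipschitz constant at most $2\pi\sqrt{DB}\le B$ in operator norm. Identify $\mathfrak g$ isometrically with $\mathbb R^D$ and compose with $v\mapsto v/s\bmod1$. We obtain a $(B/s)$-Lipschitz representation $\rho$ of the *additive* group $\mathfrak g$, and $N\ge cD\log B$ points, such that:

- if $\sigma_i=-1$, then $0\le\langle w_\sigma,\rho(v)x_i\rangle\le\frac12-\frac1{600}$ for every $v$;
- if $\sigma_i=1$, then $\langle w_\sigma,\rho(v)x_i\rangle\ge\frac12+\frac1{600}$ for some $v$ with $\|v\|\le s\sqrt D\le sB$.

*Local geometry.* The right-trivialized differential of $\exp$ at $u$ is $E(u)=\sum_{k\ge0}\operatorname{ad}_u^k/(k+1)!$. Since $\|\operatorname{ad}_u\|\le\|u\|$, both $E(u)$ and $E(u)^{-1}$ are within $\|u\|$ of the identity when $\|u\|\le\frac12$. The curve $u(t)=\log(e^{tv}e^u)$ solves $u'(t)=E(u(t))^{-1}v$. For $\|u\|,\|v\|\le\epsilon$ and $t\in[0,1]$, it has speed at most $2\|v\|$ and stays in the ball of radius $3\epsilon$. Therefore
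$$\|\log(e^ve^u)-u-v\|\le3\epsilon\|v\| . \tag{3}$$
In exponential coordinates, left Haar measure has density $\det E(-u)$. This density lies in $[\frac12,2]$ for $\|u\|\le\epsilon$.

*A window.* Let $\phi_0(e^u)=1-\|u\|/\epsilon$ for $\|u\|\le\epsilon$, and let $\phi_0=0$ elsewhere. Let $\mathsf v$ be the Euclidean volume of the $\epsilon$-ball. Integrating over the ball of radius $(1-\frac1{2D})\epsilon$ gives $\|\phi_0\|_2^2\ge\mathsf v/(16D^2)$. For $\|v\|\le\epsilon$, inequality (3) shows that $|\phi_0-e^v\phi_0|\le2\|v\|/\epsilon$. This difference is supported on a set of measure at most $4\mathsf v$. Hence $\phi=\phi_0/\|\phi_0\|_2$ satisfies
$$\|\phi-e^v\phi\|_2\le16D\|v\|/\epsilon . \tag{4}$$

*The signals.* Define $\tilde x(y)=\phi(y)\rho(-\log y)x$ on the support of $\phi$, and $\tilde x(y)=0$ elsewhere. This map preserves norms, and for every $g\in G$,
$$\langle\tilde w,g\tilde x\rangle=\int\phi(y)\,\phi(g^{-1}y)\,\big\langle w,\rho\big(\log y-\log(g^{-1}y)\big)x\big\rangle\,dy . \tag{5}$$
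The weight $\phi(y)\phi(g^{-1}y)$ is nonnegative and has integral at most $1$. So if $\sigma_i=-1$, the score is at most $\frac12-\frac1{600}$ for all $g$.

If $\sigma_i=1$, take $g=e^v$ with the vector $v$ above. It is admissible because $\|v\|\le\beta B^{-5}\le\min(\beta,\epsilon)$. By (3), the inner product inside (5) is within $3\epsilon\|v\|B/s\le3/B$ of $\langle w_\sigma,\rho(v)x_i\rangle$. By (4), the total weight is at least $1-1/B$. The score is therefore at least $\frac12+\frac1{600}-\frac4B\ge\frac12+\frac1{800}$.

*The Lipschitz condition.* By (3) and (4), for $\|v\|\le\epsilon$,
$$\|e^v\tilde x_i-\tilde x_i\|\le L'\|v\|,\qquad L'=16D/\epsilon+2B/s .$$
We have $e^{-\delta}e^{\delta+tv}=\exp\big(tE(-\delta)v+o(t)\big)$, and $\|E(-\delta)\|\le2$ on $\mathcal B$. Since $\mathcal B$ is convex, $\delta\mapsto e^\delta\tilde x_i$ has Lipschitz constant at most $2L'\le B^8/\beta=L$. Thus $\tilde x_i\in\mathcal X$. Copying preserves this property and completes the proof. □

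## B. Proofs for Section 5

### B.1. Rotations

*Proof of Theorem 5.1.* The upper bound in part 1 is Lemma 4.2. In part 2, the interpolation matrix is nonnegative, with row sums at most $1$ and column sums at most $9$. Its norm is thus at most $3$. Each output pixel is $Cs$-Lipschitz in $\delta$, so $A(x,\cdot)$ is $Cd$-Lipschitz. Lemma 4.2 applies again.

For the lower bounds, let $\rho$ be an orthogonal representation of $\mathbb R/2\pi\mathbb Z$ on $\mathbb R^J$. Divide $[\frac14,\frac12]$ into $J$ equal intervals. Let $\phi_j$ be the tent function on the $j$-th interval, scaled so that $2\pi\int\phi_j(t)^2t\,dt=1$. In polar coordinates $(t,\varphi)$, associate with $x\in\mathbb R^J$ the image
$$X(t,\varphi)=\sum_j\phi_j(t)\,\big(\rho(-\varphi)x\big)_j . \tag{6}$$
This is a linear isometry into $L^2(\mathbb R^2)$. It turns $\rho(\delta)$ into rotation by $\delta$.

*Part 1.* For bounded $M$, use the test $\Phi=\sigma_1$. For large $M$ we use the theorem of Alon & Peres (1992): for each $\alpha>0$ and all sufficiently small $\eta$, every set of at least $\eta^{-2-\alpha}$ points of $\mathbb T$ has an $\eta$-dense integer dilate.

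Put $B=M^{1/3}$, and choose an integer $k$ for which $\{k\delta/2\pi:\delta\in\mathcal B\}$ is $1/B$-dense. Compose the test of Lemma A.2, for $D=1$ and $B_1=B$, with $\delta\mapsto k\delta/2\pi$. Restricting to $\mathcal B$ reduces the gap by at most $2\pi/\sqrt B$. Realization, copying and (6) give the claim.

*Part 2.* Put $B=d^{1/25}$ and $k=\lceil\pi/\beta\rceil$. Then $\delta\mapsto k\delta/2\pi$ maps $[-\beta,\beta]$ onto $\mathbb T$. Apply realization and copying to the circle test of Lemma A.3. This shatters $c\gamma^{-2}\log d$ points at margin $4\gamma$ and threshold $0$, with $J\le C\gamma^{-2}\log d$ and frequencies at most $kB$.

The images (6) have maximum and Lipschitz constant at most $P=CJ^{3/2}kB\le Cd^{1/5}\log^{3/2}d$. Define pixel values $\hat x_p=(2/s)X(p)$, and define $\hat w$ likewise. Bilinear interpolation changes $X$ by at most $CP/s$. The Riemann sum of a product of two such images has error at most $CP^2/s$. So, uniformly in $\delta$,
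$$\big|\langle\hat w,A(\hat x,\delta)\rangle-\langle w,\rho(\delta)x\rangle\big|\le CP^2/s\le Cd^{-1/10}\log^3d\le\gamma$$
for large $d$. The same estimate gives $\|\hat x\|^2,\|\hat w\|^2\le2$. Dividing both vectors by $\sqrt2$ leaves margin at least $\gamma$. □

### B.2. Translations

*Proof of Theorem 5.3.* The upper bound is Lemma 4.2. Put $M=\lfloor d^{1/4}\rfloor$. Lemma A.3 and copying give a representation $\rho$ of $\mathbb Z_M$ on $\mathbb R^J$, with $J\le C\gamma^{-2}\log d$. It shatters $c\gamma^{-2}\log d$ points at margin $34\gamma$ and threshold $0$.

For large $d$ we have $4M(J+1)\le d$. Choose disjoint windows $0,\dots,J$ in $\mathbb Z_d$, each with local coordinates $u\in[-M,3M)$. In window $0$, put
$$x^0=M^{-1/2}\mathbf 1_{[0,M)},\qquad w^0=(2M)^{-1/2}\mathbf 1_{[0,2M)} .$$
Given $x,w\in\mathbb R^J$ in the unit ball, define $x^1$ and $w^1$ in window $j\ge1$ by
$$x^1(u)=M^{-1/2}\big(\rho(-u)x\big)_j\,\mathbf 1\{0\le u<M\},\qquad w^1(u)=(4M)^{-1/2}\big(\rho(-u)w\big)_j .$$
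All four vectors vanish elsewhere and have norm at most $1$. Put $\hat x=x^0+x^1/4$ and $\hat w=w^0+w^1/4$. Let $S$ be the unit shift.

For $-M\le t\le2M$, every piece of $S^t\hat x$ stays in its own window. Hence
$$\langle\hat w,S^t\hat x\rangle=\langle w^0,S^tx^0\rangle+\tfrac1{32}\langle w,\rho(t)x\rangle .$$
The first term is at most $2^{-1/2}$, with equality for $0\le t\le M$. For every other shift, $\langle w^0,S^tx^0\rangle=0$, and the score is at most $\frac9{16}<2^{-1/2}-\frac1{32}$. Therefore
$$\max_t\langle\hat w,S^t\hat x\rangle=2^{-1/2}+\tfrac1{32}\max_{t\in\mathbb Z_M}\langle w,\rho(t)x\rangle .$$
Dividing $\hat x$ and $\hat w$ by $\sqrt{17/16}$ puts them in the unit ball and leaves margin $\gamma$. □

### B.3. Permutations

*Proof of Theorem 5.5.* The upper bound is Lemma 4.2 with $M=k!$. Let $q$ be a power of two within a factor two of $\exp\sqrt{\log k\log\log k}$. Let $m$ be the largest integer with $2q^m\le k$. Choose $I\subset\mathbb F_q$ with $|I|=\lfloor(q-2)/m\rfloor+1\ge q/(2m)$. The shattered points will be indexed by $p\in I^m$.

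Any assignment $I^m\to\{0,1\}$ extends to a polynomial on $\mathbb F_q^m$ of total degree at most $q-2$. Such a polynomial sums to zero on every line. Apply an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$. This gives bits $(z_v)_{v\in\mathbb F_q^m}$ that extend the assignment and have even parity on every line.

Take $4q^m\le2k$ orthonormal channel vectors $\mathrm{in}_{v,b}$ and $\mathrm{out}_{v,b}$, with $b\in\{0,1\}$. The weight matrix $w$ has the rows
$$\mathrm{in}_{v,b}+\mathrm{out}_{v,\,b\oplus z_v}\qquad(v\in\mathbb F_q^m,\ b\in\{0,1\}).$$
For each line through $p$, with remaining points $v_1,\dots,v_{q-1}$, the input $x_p$ has the rows
$$\mathrm{in}_{v_1,0},\qquad\mathrm{out}_{v_{q-1},0},\qquad\mathrm{out}_{v_j,b}+\mathrm{in}_{v_{j+1},b}\quad(j\le q-2,\ b\in\{0,1\}).$$
Pad both matrices with zero rows. Their squared norms are at most $4q^m$.

The inner product of a row of $w$ with a row of $x_p$ is $0$ or $1$. The adversarial score is thus the size of a maximum matching in the corresponding bipartite graph. Each line contributes two disjoint paths, each with $q-1$ rows of $w$ and $q-2$ rows of $x_p$. The two single-channel rows of $x_p$ are attached at ends of these paths.

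The path that starts at $\mathrm{in}_{v_1,0}$ ends at $\mathrm{out}_{v_{q-1},z_p}$, by the parity condition. If $z_p=1$, the two extra rows attach to different paths, and the line contributes $2q-2$ to the matching. If $z_p=0$, they attach to the same path, and the line contributes $2q-3$.

There are at least $q^{m-1}$ lines through $p$. After dividing both matrices by $2q^{m/2}$, we have therefore shattered
$$|I|^m\ge\frac{k}{2q\,(2m)^m}$$
points at margin $1/(8q)$, with a common threshold. Copying gives at least $ck/(q^3(2m)^m\gamma^2)$ points at margin $\gamma$, using at most $2k/\gamma^2$ channels. Finally, $m=O(\sqrt{\log k/\log\log k})$, so $q^3(2m)^m=\exp\big(O(\sqrt{\log k\log\log k})\big)$. □

## C. Proof for Section 6

*Proof of Theorem 6.1.* For parts 1 and 2, give every shattered point the label $-1$. The adversarial loss of $w_\sigma$ at $x_i$ is then $\mathbf 1\{\sigma_i=1\}$.

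*Part 1.* Take the uniform distribution on the points, and let $n_i$ count the occurrences of $x_i$. Choose $\sigma_i=1$ exactly when $n_i<n/N$. The gap is then $\frac1{2n}\sum_i|n_i-n/N|$. Each $Y=n_i-n/N$ has variance $v\ge n/(2N)\ge\frac12$, and $\mathbb EY^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/5}$, which proves the claim.

*Part 2.* Put mass $1/(2n)$ on each of $x_1,\dots,x_{N-1}$, and the rest on $x_N$. The pattern $\sigma\equiv-1$ has zero risk. Let $\hat w=w_\sigma$, where $\sigma_i=1$ exactly on the unseen points. Its empirical risk is zero. Its expected risk is at least
$$\frac{N-1}{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac{N-1}{4n}.$$

*Part 3.* Use the marginal from part 2, and label $x_i$ by $\sigma_i$ for a uniformly random $\sigma$. The classifier $\operatorname{sign}(F_{w_\sigma}-r)$ has margin $\gamma$. Any learner errs with probability $\frac12$ on each unseen point. So for some $\sigma$, its expected error is at least $(N-1)/(8n)$. □
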